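# Optimal archive sizes for stochastic search: deterioration versus speed of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to factors depending only on the number $k\ge2$ of objectives, the worst-case size of an archive with prescribed accuracy, deterioration and speed. Objective vectors lie in the unit cube. The archive must cover all candidates within $\epsilon$, cover its own earlier states within $\delta$, and at time $t$ be undominated by the first $g(t)\le t/2$ candidates. We take $1/\epsilon$ and $K=\epsilon/\delta$ to be integers, and allow $\delta=0$. The optimal size after $T\ge\epsilon^{-(k-1)}$ candidates is of order

$$\epsilon^{-(k-1)}\min\Big\{\epsilon^{-1},\;K^{k-1},\;r,\;\sqrt{rK^{k-2}}\Big\},$$

where $r$ is the number of iterations of $g$ needed to bring $T$ below $\epsilon^{-(k-1)}$. Without any speed requirement, a black-box algorithm that never deteriorates and converges on all smooth problems still needs order $\epsilon^{-k}$ archive members on some of them. For independent, identically distributed candidates, we also determine the worst-case order of the expected size of the convergent archiver of Schütze et al. It exceeds $\epsilon^{-(k-1)}$ by a factor of order at most $\sqrt{\log T}$ for two objectives and $\log T$ for more.

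**Keywords** Multi-objective optimization · Archiving · $\epsilon$-dominance · Convergence · Lower bounds

**Mathematics Subject Classification** 90C29 · 68W27 · 60C05

## 1 Introduction

A stochastic search algorithm for a multi-objective problem presents its results through an archive. This archive should be small, represent everything found so far, approach the Pareto set, and not get worse as the search goes on. For $k$ bounded objectives and accuracy $\epsilon$, the first two wishes can be met with $O(\epsilon^{-(k-1)})$ points [9]. The question is what the other two cost.

The early convergence proofs [3,11] rest on *efficiency preservation*: a solution is given up only for one that dominates it. They provide no approximation guarantee. The grid archiver of Laumanns et al. [5] has such a guarantee, has size $O(\epsilon^{-(k-1)})$, and holds only nondominated candidates. However, it exchanges solutions for incomparable ones, so its true approximation error can increase by almost $\epsilon$ during a run. Later work treats archives of fixed capacity [4,6] and notions of monotonicity weaker than efficiency preservation [8]; see [7] for a survey. Delayed archive updates are studied experimentally in [1,13].

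The closest work is that of Schütze et al. [12], who analyse two efficiency preserving archivers for continuous problems. The first has size $O(\epsilon^{-(k-1)})$, but its members need not approach the Pareto set. The second, *ArchiveUpdateEps2*, converges, but its size bound is $O(\epsilon^{-k})$. An example with two objectives is given there to show that this archiver can attain the bound at a finite time. In the experiments, however, the two archives are almost equally large. This leaves open whether the extra factor $1/\epsilon$ is necessary, and why it is not observed. The speed of convergence is named in [12] as future work.

We show that these questions have a common answer: for a given deterioration, speed is paid for in size. Throughout, $k$ is fixed and the objectives are normalized as in Sect. 2.

- We give an archiver whose size is optimal, up to a constant factor, for every accuracy, deterioration and speed $g(t)\le t/2$ (Theorems 4.1 and 4.4). In particular, with no deterioration and $g(t)=\lfloor t/2\rfloor$, its size after *any* $T$ candidates is $O(\epsilon^{-1}\sqrt{\log T})$ for $k=2$ and $O(\epsilon^{-(k-1)}\log T)$ for $k\ge3$.
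- Among bounds independent of time, $\epsilon^{-k}$ is optimal for all efficiency preserving algorithms that converge on every smooth problem whose weak Pareto points are Pareto optimal. This holds whatever the generator, even if it uses derivatives (Theorem 4.5).
- Under independent, identically distributed sampling, *ArchiveUpdateEps2* itself obeys the logarithmic bounds above in expectation. In the worst case over distributions, no efficiency preserving archiver of the same accuracy and of speed $\lfloor t/2\rfloor$ beats it by more than a constant factor (Theorems 5.1 and 5.5).

We borrow box dominance from [5]. From [12] we take the ideas of tracing members back through their replacements and of driving members into clusters.

## 2 Background

We minimize $F=(f_1,\dots,f_k):Q\to[0,1)^k$, where $k\ge2$. A generator produces candidates $x_1,x_2,\dots$ one at a time. We identify them with their images $y_t=F(x_t)$ and put $Y_t=\{y_1,\dots,y_t\}$. Constants denoted by $c$ and $C$ are positive and depend only on $k$. Distances are measured in the maximum norm, and $\mathbf 1=(1,\dots,1)$. We fix

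$$\epsilon=1/N,\qquad \delta=\epsilon/K,\qquad N\in\mathbb N,\quad K\in\mathbb N\cup\{\infty\}.$$

**Definition 2.1** Inequalities between vectors are componentwise. A vector $y$ *dominates* $z$ if $y\le z$ and $y\neq z$, and does so *strictly* if $y<z$. It *$\eta$-covers* $z$ if $y\le z+\eta\mathbf 1$. An *antichain* is a set in which no point dominates another. A point $x\in Q$ is a *Pareto point* (a *weak Pareto point*) if no value of $F$ dominates (strictly dominates) $F(x)$. The set of Pareto points is $P_Q$.

**Definition 2.2** An *archiver* is an online rule that displays a set $A_t\subset Y_t$ after the $t$-th candidate. It may use randomization and any amount of further memory. It has

- **(A)** *accuracy $\epsilon$* if every point of $Y_t$ is $\epsilon$-covered by a member of $A_t$;
- **(D)** *deterioration at most $\delta$* if, for all $s\le t$, every member of $A_s$ is $\delta$-covered by a member of $A_t$;
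- **(S)** *speed $g$* if no member of $A_t$ is dominated by a point of $Y_{g(t)}$.

These properties are required for all $t$ and all sequences of candidates, with probability one. If (D) holds with $\delta=0$, the archiver is *efficiency preserving*.

Let $I(A,Z)$ be the least $\eta$ such that every point of $Z$ is $\eta$-covered by a point of $A$. This is the additive epsilon indicator [14]. Property (D) is equivalent to $I(A_t,Z)\le I(A_s,Z)+\delta$ for all $s\le t$ and all bounded nonempty $Z$; for the converse direction take $Z=A_s$. Thus (D) says that the true error never rises by more than $\delta$, whatever the unknown front may be.

Unless stated otherwise, $g:\mathbb N\to\mathbb N_0$ is nondecreasing and unbounded, with $g(t)\le t/2$. Define

$$t_0=N^{k-1},\qquad t_{j+1}=\min\{t: g(t)\ge t_j\},\qquad r(T)=\#\{j\ge0:t_j\le T\}.$$

Then $t_{j+1}\ge2t_j$, and $r(T)$ is the number of iterations of $g$ needed to bring $T$ below $N^{k-1}$. With the convention $\infty^0=1$, put

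$$q=K^{k-2},\qquad \Phi(N,K,r)=\min\{N,\;K^{k-1},\;r,\;\sqrt{rq}\}.\tag{1}$$

An *$\eta$-cell* is a set $\eta(z+[0,1)^k)$ with $z\in\mathbb Z^k$. We write $\operatorname{cell}(y)=\lfloor y/\epsilon\rfloor$. A *diagonal* is a class of cells whose indices differ by multiples of $\mathbf 1$.

**Lemma 2.3** *The $\eta$-cells meeting $[0,1)^k$ lie on at most $k\lceil1/\eta\rceil^{k-1}$ diagonals. An antichain meets at most one cell of each diagonal.*

*Proof* On each diagonal, the lowest cell meeting the cube has an index with a zero coordinate. Every point of a lower cell of a diagonal strictly dominates every point of a higher one. □

## 3 The algorithm

The archiver inserts uncovered candidates at once, but postpones all other improvements to certain *refresh times*. These are $1,2,\dots,t_0$ and $t_1,t_2,\dots$.

Put $[y]=\delta\lfloor y/\delta\rfloor$ if $\delta>0$, and $[y]=y$ if $\delta=0$. Since the $\delta$-grid refines the $\epsilon$-grid,

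$$y\le z\ \Longrightarrow\ [y]\le[z]\ \Longrightarrow\ y\le z+\delta\mathbf 1\ \text{ and }\ \operatorname{cell}(y)\le\operatorname{cell}(z).\tag{2}$$

Two kinds of points are stored in addition to the archive.

*Reserves.* For each member $a$, the reserve $b(a)$ is a point of minimal coordinate sum in $\{y\in Y_t:y\le a\}$.

*Guards.* These are used only if $q<\infty$. Let $s_j$ be the least power of two with $s_j\ge\sqrt{q\max\{q,j\}}$. The *current spacing* is $s_1$ for $t\le t_1$, and $s_j$ for $t_{j-1}<t\le t_j$. For each coordinate $i$, fix another coordinate $i'$. Consider the triples $(i,\theta,z)$ where

- $\theta\in(0,1)$ is a multiple of $\epsilon$ times the current spacing, and
- $z$ assigns a multiple of $\delta$ in $[0,1)$ to each of the $k-2$ coordinates other than $i,i'$.

The guard of this triple is a point of

$$\{y\in Y_t:\ y_i<\theta,\ \ [y]_h\le z_h\text{ for }h\ne i,i'\}\tag{3}$$

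that minimizes first $y_{i'}$ and then the coordinate sum. There is no guard if the set is empty. At spacing $s_j$, the number of guards is at most

$$k\,\frac N{s_j}\,(NK)^{k-2}\le kN^{k-1}\min\{1,\sqrt{q/j}\}.\tag{4}$$

The purpose of the guards is to merge members that are about to cross the hyperplane $y_i=\theta$.

**Algorithm 1** Update at time $t$ with candidate $y$

```
1: update the reserves and guards by comparing them with y
2: if no a ∈ A satisfies cell(a) ≤ cell(y) then
3:     insert y into A                               ▹ a "birth"
4: if t is a refresh time then
5:     replace each a ∈ A by a guard u with [u] ≤ [a] if there is one,
       and by b(a) otherwise
6: while there are distinct a, a′ ∈ A with [a′] ≤ [a] do delete a
```

A point entering in line 3 or 5 starts as its own reserve.

**Lemma 3.1** *Algorithm 1 maintains the reserves and guards correctly and satisfies (A), (D) and (S). For every $y\in Y_t$, some $a\in A_t$ satisfies $\operatorname{cell}(a)\le\operatorname{cell}(y)$. Each $\epsilon$-cell contains at most one birth.*

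*Proof* A member $a$ leaves only in favour of a point $a'$ with $[a']\le[a]$. This relation is transitive, so (2) gives (D). Together with line 2, it also gives the statement about cells, and hence (A). Consequently, a candidate is not born if an earlier candidate lies in its cell or dominates it.

As $s_j$ divides $s_{j+1}$, every current triple has been in use from the start. Its guard can therefore be maintained by comparison. A candidate dominating a reserve or guard would belong to the same defining set and would be preferred to it. By induction, every point entering in line 3 or 5 is thus undominated in $Y_t$, and is indeed its own reserve.

This proves (S) for $t\le t_0$. If $t_j\le t<t_{j+1}$, then $g(t)<t_j$. Each member either came from the refresh at $t_j$ or was born later, so no point of $Y_{t_j}$ dominates it. □

The next theorem explains the word "speed". Following [12], measure the distance of $a$ from the front by $\operatorname{gap}(a)=\max_{x\in Q}\min_i(a_i-f_i(x))$. Let $\omega$ be the modulus of continuity of $F$, and put $d_m=\max_{x\in Q}\min_{s\le m}\|x-x_s\|$.

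**Theorem 3.2** *Let $Q\subset\mathbb R^n$ be compact and $F$ continuous, and let the candidates be dense in $Q$ with probability one. Then Algorithm 1 satisfies the following with probability one.*

*(a) For all large $t$, every $x\in Q$ has a member $a\in A_t$ with $a<F(x)+\epsilon\mathbf 1$.*

*(b) If $g(t)\ge1$, then $\max_{a\in A_t}\operatorname{gap}(a)\le\omega(d_{g(t)})$, which tends to zero.*

*(c) If all weak Pareto points belong to $P_Q$, the largest distance from an archived decision vector to $P_Q$ tends to zero.*

*Proof* (a) For each of the finitely many indices $z$ of $\epsilon$-cells meeting $F(Q)$, the set $\{x:F(x)<\epsilon(z+\mathbf 1)\}$ is nonempty and open in $Q$. Once it has been sampled, some member always satisfies $\operatorname{cell}(a)\le z$.

(b) Let $x$ attain the maximum in $\operatorname{gap}(a)$. One of the first $g(t)$ candidates lies within $d_{g(t)}$ of $x$. If $\operatorname{gap}(a)>\omega(d_{g(t)})$, that candidate dominates $a$, contrary to (S).

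(c) The continuous function $\operatorname{gap}\circ F$ is nonnegative and vanishes exactly at the weak Pareto points. The claim follows from (b) and compactness. □

## 4 Bounds on the archive sizes

We first bound the size of Algorithm 1 and then show that no archiver does better.

**Theorem 4.1** *For every sequence of candidates and every $T\ge N^{k-1}$, Algorithm 1 satisfies*

$$|A_T|\le C\,N^{k-1}\,\Phi(N,K,r(T)).$$

*The same bound holds for the total number of stored points.*

*Proof* There is one reserve per member, and by (4) there are at most $kN^{k-1}$ guards. It therefore suffices to bound $|A_T|$. Write $r=r(T)$. We treat the four terms of (1) in turn.

Only births increase the size, so Lemma 3.1 gives $|A_T|\le N^k$.

After line 6 the archive is an antichain. If $\delta>0$, its members lie in distinct $\delta$-cells. Lemma 2.3 then gives $|A_T|\le k(NK)^{k-1}$.

The members born since the last refresh form an antichain and lie in distinct $\epsilon$-cells, so there are at most $kN^{k-1}$ of them. At most one further birth occurs at a refresh time. As $|A_{t_0}|\le N^{k-1}$, we obtain $|A_T|\le N^{k-1}+r(kN^{k-1}+1)$.

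For the last term we may assume $q<r$ and $\sqrt{rq}<N$, since otherwise one of the preceding bounds suffices. Put $s=s_r$, so that $\sqrt{rq}\le s<2\sqrt{rq}<2N$.

At each refresh, assign to every resulting member one of the members it replaces. Trace each member of $A_T$ backwards in this way. Stop on reaching a replacement by a guard, a birth, or the archive $A_{t_0}$, whichever is met first. Distinct members have distinct ancestors at every time. By (4), the number of traces stopping at a guard or in $A_{t_0}$ is at most

$$N^{k-1}+kN^{k-1}\sum_{j=1}^{r}\sqrt{q/j}\le(2k+1)N^{k-1}\sqrt{rq}.$$

Every other trace leads back to a birth through replacements by reserves only. We claim that it stays in one $s\epsilon$-cell. Otherwise, at some refresh, a member $a$ was replaced by $b=b(a)$ with $b_i<\theta\le a_i$, where $\theta$ is a multiple of $s\epsilon$. The spacing at that time divides $s$. Take $z_h=[b]_h$ for $h\ne i,i'$. The set (3) contains $b$, so it has a guard $u$, and

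$$u_i<\theta\le a_i,\qquad u_{i'}\le b_{i'}\le a_{i'},\qquad [u]_h\le[b]_h\le[a]_h\quad(h\ne i,i').$$

Hence $[u]\le[a]$, and line 5 would have chosen a guard. This proves the claim.

The antichain $A_T$ meets at most $k(3N/s)^{k-1}$ of the $s\epsilon$-cells, and each of them contains at most $s^k$ births. So there are at most $k3^{k-1}N^{k-1}s\le CN^{k-1}\sqrt{rq}$ remaining traces. □

For the lower bounds we construct fronts that leave the archiver no choice.

**Definition 4.2** Put $B_0=\emptyset$. Finite nonempty antichains $B_1,\dots,B_m\subset(0,1)^k$ form a *forcing sequence* if every point of $B_{j-1}$ is strictly dominated by a point of $B_j$, and every $b\in B_j$ is

- *isolated*: no other point of $B_j$ $\epsilon$-covers $b$; or
- an *heir*: for some $b'\in B_{j-1}$, the only point of $B_j$ that $\delta$-covers $b'$ is $b$.

**Lemma 4.3** *For every $p\in\mathbb N$ there is a forcing sequence of length $m\le p$ with $|B_j|\le jN^{k-1}$ for all $j$ and $|B_m|\ge cN^{k-1}\Phi(N,K,p)$.*

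*Proof* We may assume $K<\infty$. Indeed, replacing $K=\infty$ by $\max\{N,p\}$ does not change $\Phi$, and a forcing sequence for positive $\delta$ is also one for $\delta=0$. We may also assume $N\ge24k^2$, since otherwise a single point suffices. Put

$$\rho=\max\{1,\lfloor\Phi(N,K,p)/8\rfloor\},\qquad W=\lfloor N/(24k^2)\rfloor .$$

We work in $\mathbb Z^k$, with one unit representing the length $2\delta$. On this lattice, $\delta$-covering is the relation $\le$, and $\epsilon$ equals $K/2$ units. Write $|\lambda|$ for the coordinate sum of $\lambda$.

*One cluster.* A *slot of level $v$* is a vector

$$\sigma=(\lambda,\ v-|\lambda|,\ -v),\qquad \lambda\in\{0,\dots,K-1\}^{k-2},\quad v\in\{0,\dots,K-1\}.$$

Each level has $q$ slots, and $\|\sigma\|\le kK$. A slot is determined by its first $k-1$ coordinates, whose sum is its level. List the slots by nondecreasing level and take the first $\rho\le K^{k-1}$ of them, $\sigma_1,\dots,\sigma_\rho$.

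The cluster evolves in stages $n=1,\dots,\rho$. During stage $n$, call the point $\sigma-(n-1)Ke_k$ *high* and the point $\sigma-nKe_k$ *low*. The stage starts with the high points of $\sigma_1,\dots,\sigma_{n-1}$. Its first step adds the low point of $\sigma_n$. Each further step takes the largest level that still has high points and makes all of them low. The stage ends when no high point remains.

If $\rho=1$, there is one step in total. Otherwise the number of steps is at most $\rho(2+\rho/q)\le p/4+p/64\le p$.

Let $x$ be present after a step, and let $y$ belong to a different slot and be present just before or just after that step. We claim that $x\not\le y$. If $x\le y$, the first $k-1$ coordinates show that $x$ has smaller level than $y$. The last coordinate then forces $x$ to be low and $y$ to be high. But every point that is low after a step has level at least that of every point that was high before it. This proves the claim.

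Thus each configuration is an antichain, and the point in each previously occupied slot is an heir. A newly added point is isolated, because the last coordinates of all other points exceed its own by at least $K$.

*Many clusters.* Run $W^{k-1}$ copies simultaneously, translated by $(2k+2)Kw$, where $w\in\mathbb Z^k$, $|w|=0$ and $0\le w_1,\dots,w_{k-1}<W$. The points of one cluster before and after a step form a set of diameter at most $(2k+1)K$. For $w\ne w'$ there is an $i$ with $w_i\ge w'_i+1$. In that coordinate, each such point of copy $w$ exceeds each such point of copy $w'$ by at least $K$. Hence no $\epsilon$-covering occurs between copies, and the properties above persist.

Over the whole construction, each coordinate varies by at most $K(3k^2W+\rho)\le KN/4$ units, which is the length $1/2$. Translate everything into $[1/4,3/4]^k$. Finally, subtract $j\eta\mathbf 1$ from the $j$-th configuration, where $0<\eta<\min\{\delta,1/(4p)\}$. Domination between consecutive configurations becomes strict. Heirs remain heirs, because the excluded $\delta$-coverings failed by a margin of at least $\delta$.

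We have $|B_j|\le jW^{k-1}$ and $|B_m|=\rho W^{k-1}$, as required. □

**Theorem 4.4** *For every $T\ge N^{k-1}$ there is a sequence of $T$ candidates on which every archiver satisfying (A), (D) and (S) has, with probability one,*

$$|A_T|\ge c\,N^{k-1}\,\Phi(N,K,r(T)).$$

*Proof* Write $r=r(T)$. If $r\le2$, present the set $B_1$ of Lemma 4.3 with $p=1$, repeating points as needed. All its points are isolated, so (A) gives the claim.

Otherwise apply the lemma with $p=\lfloor(r-1)/2\rfloor\ge r/4$. Then $t_{2m}\le T$ and $\Phi(N,K,p)\ge\Phi(N,K,r)/4$. Divide time into $m$ consecutive phases. Phase $j<m$ ends at $t_{2j}$, and phase $m$ ends at $T$. In phase $j$, present only points of $B_j$, and present all of them by time $t_{2j-1}$. This is possible because

$$t_{2j-1}-t_{2j-2}\ge4^{j-1}N^{k-1}\ge|B_j|.$$

We show by induction that the archive equals $B_j$ at the end of phase $j$. Every candidate of an earlier phase is dominated by a point of $B_j$, and $g(t_{2j})\ge t_{2j-1}$. By (S), the archive is therefore contained in $B_j$. It contains the isolated points by (A). It contains the heirs by (D) and the induction hypothesis. □

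For a fixed horizon, one can keep the archive small by choosing a very slow speed. The next theorem shows that this cannot work uniformly in time, even if the algorithm also controls the generator.

A *black-box algorithm* chooses $x_1,x_2,\dots\in[0,1]$ adaptively and possibly at random. It learns about $F$ only through values and derivatives at these points, and it displays $A_t\subset Y_t$. Let $\mathcal F$ be the class of $C^\infty$ maps $F:[0,1]\to(0,1)^k$ all of whose weak Pareto points are Pareto points.

**Theorem 4.5** *Suppose that for every $F\in\mathcal F$, with probability one, a black-box algorithm satisfies (D), its archive $\epsilon$-covers every value of $F$ for all large $t$, and $\max_{a\in A_t}\operatorname{dist}(a,F(P_Q))\to0$. Then for every $\alpha>0$ there is an $F\in\mathcal F$ such that, with probability at least $1-\alpha$,*

$$|A_t|\ge c\,\min\{\epsilon^{-k},\ \delta^{-(k-1)}\}\qquad\text{for all large }t.$$

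*Proof* We reveal each front only after the algorithm has settled on the previous one. This device is familiar from learning in the limit [2].

Take $B_1,\dots,B_m$ from Lemma 4.3 with $p=N^2$, so that $|B_m|$ has the required size. Choose $\gamma>0$ so small that distinct points of each $B_j$ are more than $2\gamma$ apart, and that Definition 4.2 still holds with $\epsilon+\gamma$ and $\delta+2\gamma$. Fix $z\in(0,1)^k$ strictly above all the points.

We construct maps $F_j\in\mathcal F$, open intervals $I_j$ on which $F_j=z$, and times $\tau_j$. Let $E_j$ be the event that every point of $B_j$ is within $\gamma$ of $A_{\tau_j}$. We shall ensure that $E_j$ has probability at least $1-j\alpha/m$ on $F_j$. Start with $F_0\equiv z$, $I_0=(0,1)$ and $\tau_0=0$.

Given stage $j-1$, choose many disjoint open subintervals of $I_{j-1}$. A run on $F_{j-1}$ visits at most $\tau_{j-1}$ of them by time $\tau_{j-1}$. If there are enough of them, one, say $J$, is visited by then with probability at most $\alpha/(2m)$. Let $I_j$ be another one, and define

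$$F_j=F_{j-1}+\sum_{b\in B_j}\varphi_b\,(b-z).$$

Here the $\varphi_b$ are smooth functions with values in $[0,1]$, maximum $1$, and disjoint compact supports in $J$. The image of $F_j$ consists of the segments joining $z$ to $B_1\cup\dots\cup B_j$. Every image point outside $B_j$ is strictly dominated by a point of $B_j$. Hence $F_j\in\mathcal F$, and its Pareto front is $B_j$.

With the same random choices, the runs on $F_{j-1}$ and $F_j$ agree until $J$ is visited. So $E_{j-1}$ has probability at least $1-(j-\frac12)\alpha/m$ on $F_j$. On this event, almost surely, the following holds for all large $t$: every member of $A_t$ is within $\gamma$ of $B_j$, and every $b\in B_j$ is within $\gamma$ of $A_t$. The first part is an assumption. For the second part there are two cases.

- If $b$ is isolated, take a member that $\epsilon$-covers it. The point of $B_j$ near that member $(\epsilon+\gamma)$-covers $b$, so it is $b$.
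- If $b$ is the heir of $b'$, take a member of $A_{\tau_{j-1}}$ within $\gamma$ of $b'$. By (D), it is $\delta$-covered by some $a\in A_t$. The point of $B_j$ near $a$ then $(\delta+2\gamma)$-covers $b'$, so it is $b$.

A sufficiently large $\tau_j$ completes the induction. For $j=m$, the same argument gives $|A_t|\ge|B_m|$ for all large $t$, with probability at least $1-\alpha$. □

**Remarks 4.6**

(a) By Theorems 3.2 and 4.1, uniform sampling with Algorithm 1 attains the bound of Theorem 4.5. For $\delta=0$, the theorem shows that the order $\epsilon^{-k}$ in [12] cannot be improved by changing the archiver or the generator. The hard problem depends on the algorithm, and no bound on its derivatives is claimed.

(b) For $g(t)=\lfloor t/2\rfloor$ we have $r(T)=1+\lfloor\log_2(T/N^{k-1})\rfloor$. For $g(t)=\lfloor\sqrt t/2\rfloor$ we have $r(T)\le\log_2\log_2(4T)$.

(c) Some delay is essential in Theorem 4.1. Let $\delta=0$ and $g(t)=t$, as for *ArchiveUpdateEps2*. The forcing sequence with $p=N^2$ can then be presented without waiting, and it produces $cN^k$ members within $N^{k+3}$ candidates. Over the same horizon, Algorithm 1 with $g(t)=\lfloor t/2\rfloor$ holds only $O(N^{k-1}\log 2N)$ points.

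## 5 Random search

We now let the candidates be independent and identically distributed, as in the experiments of [12], and take $\delta=0$. For $T\ge N^{k-1}$ put

$$L=1+\log_2\frac T{N^{k-1}},\qquad \nu=\begin{cases}2,&k=2,\\1,&k\ge3,\end{cases}\qquad \Psi=\Phi(N,\infty,L)=\min\{N,L^{1/\nu}\}.$$

### 5.1 The size of *ArchiveUpdateEps2*

We recall this archiver, writing $\epsilon\mathbf 1$ for the tolerance called $\Theta\epsilon$ in [12]. A candidate $y$ is inserted if there is no member $a$ such that $a-\epsilon\mathbf 1$ dominates $y$. We again call this a birth. In addition, if $y$ dominates some members, it replaces them.

The archiver is efficiency preserving, and every past candidate is dominated by $a-\epsilon\mathbf 1$ for some current member $a$. It follows that a birth is undominated by earlier candidates. By induction and transitivity, the same holds for replacements, so (S) holds even with $g(t)=t$. After a birth at $y$ there is always a member $a\le y$. Hence each $\epsilon$-cell contains at most one birth.

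**Theorem 5.1** *For every distribution of the candidates on $[0,1)^k$ and every $T\ge N^{k-1}$, ArchiveUpdateEps2 satisfies $\mathbb E|A_T|\le CN^{k-1}\Psi$.*

*Proof* The size is at most the number of births, and hence at most $N^k$.

If a cell contains a birth, it was first sampled before all lower cells of its diagonal. At that moment, its sample was the only one in the lowest occupied cell of the diagonal. Among $t$ samples, at most $kN^{k-1}$ have this property. By symmetry, as in the theory of records [10], the last one has it with probability at most $kN^{k-1}/t$. The expected number of births is therefore at most

$$N^{k-1}+\sum_{N^{k-1}<t\le T}\frac{kN^{k-1}}t\le kN^{k-1}L.$$

It remains to treat $k=2$ with $\sqrt L<N$. Put $s=\lceil\sqrt L\,\rceil\le N$. Trace each member of $A_T$ back to a birth, choosing one predecessor at each replacement. These traces are disjoint. By Lemma 2.3, at most $2\lceil N/s\rceil s^2\le4Ns$ of them stay in one $s\epsilon$-cell.

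Every other trace contains a replacement of some $a$ by a candidate $y$ with $y_i<\theta\le a_i$, where $\theta$ is a multiple of $s\epsilon$. No earlier candidate dominates $a$. Thus every earlier candidate $z$ with $z_i<\theta$ satisfies $z_{3-i}>a_{3-i}\ge y_{3-i}$. So $y$ is a strict record among the samples in this half-plane.

For each of the fewer than $2N/s$ half-planes, the $t$-th sample is such a record with probability at most $1/t$. Counting the first $N$ samples separately, we get

$$\mathbb E|A_T|\le4Ns+N+\frac{2N}s\ln\frac TN\le CN\sqrt L.\qquad\square$$

**Corollary 5.2** *Let $F:[0,1]^n\to[0,1)^k$ be $\Lambda$-Lipschitz with $\Lambda\ge1$, and sample uniformly. Then ArchiveUpdateEps2 satisfies*

$$\sup_t\mathbb E|A_t|\le C\,\epsilon^{-(k-1)}\big(n\log_2(2\Lambda/\epsilon)\big)^{1/\nu}.$$

*Proof* Put $m=\lceil\Lambda N\rceil$ and $T=\max\{N^{k-1},\lceil m^n\ln(m^nN)\rceil\}$. Then $L\le Cn\log_2(2\Lambda/\epsilon)$, so Theorem 5.1 gives the bound up to time $T$.

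With probability at least $1-1/N$, each of the $m^n$ subcubes of side $1/m$ has been sampled by time $T$. Every value of $F$ is then within $\epsilon$ of $Y_T$. Two later births cannot lie two or more cells apart on a diagonal, since the upper one would be dominated by a point of $Y_T$. So at most $2kN^{k-1}$ births follow. The exceptional event contributes at most $N^k/N$ to the expectation. □

### 5.2 A matching lower bound

Rapidly decreasing probabilities imitate a prescribed order of arrival. However, to match Theorem 5.1 we can afford only a constant ratio per step on average, so points will often arrive out of order. We need configurations that tolerate this.

Consider a finite set with positive weights $\mu$, partitioned into *chains* $(p_0,\dots,p_e)$ in which each point dominates its predecessor. For a given chain, let $E$ be the set of all points that $\epsilon$-cover $p_0$. Let $X_h$ be the set of points $y\le p_h$ outside the chain. Call the chain *$\beta$-stable* if

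$$X_e=\emptyset,\qquad \mu(E)\le\beta\,\mu(p_0),\qquad \sum_{h<e}\frac{\mu(X_h)}{\mu(p_{h+1})}\le\frac1{8\beta}.\tag{5}$$

These conditions are unchanged when $\mu$ is rescaled.

**Lemma 5.3** *Let $\mu$ be the distribution of the candidates, and consider a $\beta$-stable chain with $T\mu(p_0)\ge4\beta$. For every efficiency preserving archiver with accuracy $\epsilon$ and speed $\lfloor t/2\rfloor$, the archive $A_T$ meets the chain with probability at least $1/(2\beta)$.*

*Proof* Let $\tau_h$ be the first time at which $p_h$ is drawn. With probability at least $1/\beta$, the first point drawn from $E$ is $p_0$. Markov's inequality gives $\mathbb P(\tau_0>T)\le1/(4\beta)$. By Wald's identity, the expected number of draws from $X_h$ up to the stopping time $2\tau_{h+1}$ is $2\mu(X_h)/\mu(p_{h+1})$.

Hence, with probability at least $1/(2\beta)$, the point $p_0$ is drawn first in $E$, we have $\tau_0\le T$, and no $X_h$ with $h<e$ is hit by time $2\tau_{h+1}$.

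On this event, (A) forces $p_0\in A_{\tau_0}$. Suppose that $p_h\in A_{t-1}$ while $A_t$ misses the chain. By (D), the archive $A_t$ contains a point of $X_h$. Thus $h<e$ and $t>2\tau_{h+1}$. But then $p_{h+1}$ is among the first $\lfloor(t-1)/2\rfloor$ candidates, and $p_h\in A_{t-1}$ contradicts (S). □

**Lemma 5.4** *There are constants $\beta,R\ge2$, depending only on $k$, with the following property. For every power of two $\ell\ge2$, a cube of side $3k\ell\epsilon$ contains a weighted set consisting of $\ell^k$ chains, all $\beta$-stable. Its total weight is at most $8\ell^{k-2}$, and each initial point has weight at least $R^{-4\ell^\nu}$.*

*Proof* We take $\epsilon$ as the unit of length.

*Case $k=2$.* Put $\eta=1/(2\ell^2)$. For $1\le i,j\le\ell$, take the chain

$$p_0=\big(2(\ell+1-j),\ -2i+j\eta\big),\qquad p_1=\big(\eta(i\ell-j),\ -2i+j\eta\big).$$

List the points by increasing $i$. For each $i$, list first the initial points by increasing $j$, and then the final points by decreasing $j$. Give the $m$-th point the weight $17^{-m}$.

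The final points form an antichain and lie to the left of all initial points, so $X_1=\emptyset$. Every point listed before $p_0$ exceeds it by more than $1$ in some coordinate, so $\mu(E)\le2\mu(p_0)$. Every point other than $p_0$ listed before $p_1$ exceeds $p_0$ in some coordinate, so $\mu(X_0)\le\mu(p_1)/16$. The claim holds with $\beta=2$ and $R=17$.

*Case $k\ge3$.* Put $\beta=32(4/3)^{k-2}$ and $R=1024\beta^2$. A *site* is a triple $(i,j,w)$ with $1\le i,j\le\ell$ and $w\in\{0,\dots,\ell-1\}^{k-2}$. One chain starts at each site. The chains receive distinct labels $\lambda\in(0,1/2)$. If the chain with label $\lambda$ visits $(i,j,w)$, its point there is

$$\big(-3i-3|w|-\lambda,\ \ -3j-3|w|-\lambda,\ \ 3w+\lambda e_1\big).$$

Suppose that a point at $(i',j',w')$ $\epsilon$-covers a point at $(i,j,w)$. Comparing coordinates gives

$$w'\le w,\qquad i'\ge i+d,\qquad j'\ge j+d,\qquad\text{where }d=|w|-|w'|.\tag{6}$$

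If the first point dominates the second and belongs to another chain, then moreover

$$i'>i\quad\text{and}\quad j'>j.\tag{7}$$

For $d\ge1$ this follows from (6). For $d=0$, the third coordinate gives $\lambda'<\lambda$, and the first two coordinates then give (7).

Each chain keeps its $w$ and moves in stages $n=0,\dots,\log_2\ell-1$. In stage $n$ it increases one coordinate by unit steps until that coordinate is a multiple of $2^{n+1}$. It uses $i$ for even $n$ and $j$ for odd $n$. Stage $n$ has fewer than $2^{n+1}$ steps, and during it the other coordinate is a multiple of $2^n$. At the end, $i=\ell$ or $j=\ell$, so (7) gives $X_e=\emptyset$.

We choose the weights so that lines with highly divisible indices are safe to travel on. Let $v_2(i)$ be the exponent of $2$ in $i$, and define

$$H(1)=0,\qquad H(i+1)=H(i)+1+v_2(i),\qquad \pi(i,j)=R^{-H(i)-H(j)}.$$

An initial point at $(i,j,w)$ gets the weight $\pi(i,j)$. This is at least $R^{-4\ell}$, since $H(\ell)\le2\ell$. A point reached there by a step of stage $n$ gets the weight $8^{-n}\pi(i,j)/32$.

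A chain makes fewer than $2^{n+2}$ steps in stages $0,\dots,n$. Thus at most $4^{n+2}$ chains reach a given site in stage $n$, and the total weight at a site is at most $2\pi(i,j)$. For fixed $w'$, the sites with $i'\ge i+d$ and $j'\ge j+d$ therefore carry weight at most $8\cdot4^{-d}\pi(i,j)$. In particular, the total weight is at most $8\ell^{k-2}$.

We have $\sum_{w'\le w}4^{-(|w|-|w'|)}\le(4/3)^{k-2}$. Hence (6) gives $\mu(E)\le\beta\mu(p_0)$. Likewise, if $p_h$ lies at $(i,j,w)$, then (6) and (7) give

$$\mu(X_h)\le\sum_{w'\le w}8\cdot4^{-(\max\{d,1\}-1)}\,\pi(i+1,j+1)\le\beta\,\pi(i+1,j+1).$$

Suppose that the next step belongs to stage $n$ and leads to $(i+1,j,w)$; the other direction is symmetric. Then $2^n$ divides $j$, so $\pi(i+1,j+1)\le R^{-1-n}\pi(i+1,j)$. It follows that

$$\sum_{h<e}\frac{\mu(X_h)}{\mu(p_{h+1})}\le\sum_{n\ge0}2^{n+1}\cdot32\beta\,8^nR^{-1-n}\le\frac{128\beta}R=\frac1{8\beta}.$$

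This proves (5). In both cases, each coordinate varies by at most $3k\ell$. □

**Theorem 5.5** *For all $N$ and $T\ge N^{k-1}$ there is a finitely supported distribution on $[0,1)^k$ under which every efficiency preserving archiver with accuracy $\epsilon$ and speed $\lfloor t/2\rfloor$ satisfies*

$$\mathbb E|A_T|\ge cN^{k-1}\Psi .$$

*In particular, Theorem 5.1 is sharp for every $k\ge2$.*

*Proof* Let $C_0\ge4k$ be a sufficiently large constant. If $\Psi<2C_0$, sample uniformly from the set $B_1$ of Lemma 4.3 with $p=1$. Each point is drawn by time $T$ with probability at least $1-1/e$. It is isolated, so it then belongs to $A_T$.

Otherwise, let $\ell\ge2$ be the largest power of two not exceeding $\Psi/C_0$. Put $W=\lfloor N/(4k\ell)\rfloor\ge N/(8k\ell)$. The largest layer $\{|w|=\text{const}\}$ of $\{0,\dots,W-1\}^k$ has between $W^{k-1}/k$ and $W^{k-1}$ elements. For each $w$ in this layer, place a copy of the set of Lemma 5.4 in the cube $4k\ell\epsilon w+[0,3k\ell\epsilon]^k$.

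No point $\epsilon$-covers a point of another copy, so all chains remain $\beta$-stable. The total weight is at most $8N^{k-1}$. After normalization, every initial point satisfies

$$T\mu(p_0)\ge2^{L-4}R^{-4\ell^\nu}\ge4\beta,$$

because $1\le\ell^\nu\le L/C_0$ and $C_0$ is large. The chains are disjoint, so Lemma 5.3 gives

$$\mathbb E|A_T|\ge\frac{\ell^kW^{k-1}}{2k\beta}\ge cN^{k-1}\Psi.\qquad\square$$

## 6 Conclusion and future work

For a fixed number of objectives and speeds $g(t)\le t/2$, formula (1) gives the order of the extra archive size caused by limiting deterioration and demanding convergence. It explains both the bound and the experiments of [12]. The extra factor $1/\epsilon$ is unavoidable for efficiency preserving algorithms if the bound must hold for all smooth problems and all times. Under identically distributed independent sampling, it can appear in the expected size of *ArchiveUpdateEps2* only after exponentially many candidates in $1/\epsilon$.

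Several questions remain. We have not optimized the dependence of the constants on $k$, nor the update time of Algorithm 1. The lower bound for random search is proved only for $\delta=0$. Finally, we do not know whether the logarithm in Corollary 5.2 is needed for a fixed Lipschitz problem.
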